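\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Curved Path Following at Prescribed Surge Speed for Underactuated Vessels in Unknown Constant Currents:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines when an underactuated vessel can follow a smooth path, at a prescribed relative surge speed, in an unknown constant current of known maximal strength. We use the standard planar model with linear sway damping, known parameters, a measured state and unconstrained inputs, and we treat the heading as a real variable. The path is to be globally attractive, with bounded velocities and inputs, and invariant for every sway velocity. We prove that this is possible if and only if two explicit conditions hold. The first bounds the long-run net turning of the path per unit length. It replaces the bound on the maximal curvature in earlier work, and for a simple closed path it involves the length alone. The second is algebraic and bounds the current. Under these conditions an observer-based controller is nonsingular everywhere, and the errors decay exponentially from every initial state at a freely assignable rate. If the first condition fails at a constant desired speed, no bounded input gives convergence with bounded velocities, even in still water. Analytical examples are included.
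\end{abstract}

\section{Introduction}

We study path following for a vessel that is actuated in surge and yaw but not in sway. Turning excites the sway velocity, which in turn changes both the course and the speed along the path. A complete solution must therefore bound the sway velocity as well as regulate the path-following errors. Early designs for marine vehicles, such as \cite{encarnacao}, use the projection onto the path introduced for wheeled robots in \cite{samson} and are therefore local. In \cite{lapierre} the singularity of the projection is avoided by controlling the motion of the reference point. In \cite{moe} line-of-sight guidance is combined with the current observer of \cite{aguiar}.

Our starting point is the theorem of Maghenem, Belleter, Paliotta and Pettersen \cite{local}. For the sway equation $\dot v_r=X(u_r)r+Y(u_r)v_r$, it gives exponential stability inside a tube around the path, with bounded sway. It requires the maximal curvature to satisfy
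\begin{equation}\label{eq:old}
\kappa_{\max}<Y_{\min}/X_{\max},
\end{equation}
where $Y_{\min}$ bounds $|Y|$ from below and $X_{\max}$ bounds $|X|$ from above. It also requires a large look-ahead distance and a current weaker than half the desired surge speed. Finally, it assumes that a coefficient $C_r$, by which the controller divides, does not vanish along the solution. The same authors removed the tube in \cite{global}, obtaining global asymptotic and local exponential stability, but restrictions of all four kinds remain. Eek et al.\ \cite{eek} obtain uniform semiglobal exponential stability for the barycentre of two vessels, using absolute velocity measurements, again under \eqref{eq:old} and a look-ahead bound. A curvature bound is also used for Jordan curves in \cite{jordan}. In \cite[Lemma~3]{local} and \cite[Lemma~2]{eek}, inequality \eqref{eq:old} is stated to be necessary for bounded sway.

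Other results concern different objectives. In \cite{hand} the controlled point is moved ahead of the vessel, and in \cite{li} a timed reference is tracked, so that the surge speed is not prescribed. Krsti\'c and Pettersen \cite{docking} achieve global $\mathcal K$-exponential docking to a moving vessel, whose motion satisfies a sway equation from the outset.

This paper gives the exact conditions under which the global version of the problem of \cite{local} can be solved. We keep the model and the measurements of \cite{local}, and we require global attractivity and invariance of the path, as defined in Section~\ref{sec:problem}. For a constant desired surge speed $u>0$ with $Y(u)<0$, and currents of strength up to $V_{\max}>0$, the conditions are
\begin{equation}\label{eq:new}
|X(u)|\,\bar\kappa<|Y(u)|,\qquad
V_{\max}<u,\qquad
X(u)+\tfrac12\Big(u+\sqrt{u^2-V_{\max}^2}\Big)>0 .
\end{equation}
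Here $\bar\kappa\le\kappa_{\max}$ is the long-run net turning per unit length, in which left and right turns cancel. The maximal curvature may have any finite value, so \eqref{eq:old} is in general not necessary. Sufficiency is proved with a new controller, and it extends to time-varying desired speeds. The errors are globally $\mathcal K$-exponentially stable for all positive gains, with no tube, no look-ahead bound and no hypothesis on the solutions. Necessity is proved for all controllers.

The main step is to subtract from the sway velocity a multiple of the difference between the heading and an \emph{averaged} path angle. This removes the yaw rate from the sway equation and leaves only the averaged curvature. The closest precedent known to us for a condition of this type is the sufficient mean-curvature condition of Consolini and Maggiore \cite{bicycle} for a bicycle on a strictly convex Jordan curve.

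Section~\ref{sec:model} recalls the model, and Section~\ref{sec:problem} states the objectives and the conditions. The controller is constructed in Section~\ref{sec:control}. Section~\ref{sec:analysis} contains the main result, Theorem~\ref{thm:main}. Examples and conclusions follow in Sections~\ref{sec:case} and~\ref{sec:conclusion}, and the longer proofs are collected in the Appendix.

\section{Vessel Model}\label{sec:model}

Let $p\in\mathbb R^2$ be the position, $\psi$ the heading and $r$ the yaw rate. Let $u_r$ and $v_r$ be the surge and sway velocities relative to the water, and let $V\in\mathbb R^2$ be the current. With $R(\psi)$ the planar rotation matrix, the model of \cite{local,global} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot p&=w+V,\qquad w\triangleq R(\psi)[u_r,v_r]^T,\label{eq:kin}\\
\dot\psi&=r,\\
\dot u_r&=F_u(u_r,v_r,r)+\tau_u,\\
\dot v_r&=X(u_r)r+Y(u_r)v_r,\label{eq:sway}\\
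\dot r&=F_r(u_r,v_r,r)+\tau_r.
\end{align}
\end{subequations}
Here $X(u)=a_xu+b_x$ and $Y(u)=a_yu+b_y$, and $F_u$, $F_r$ are polynomials, with the surge damping included in $F_u$. The coefficients are determined by the mass and damping matrices, which need not be diagonal. As in \cite{local,global}, the model is known, its state is measured, the inputs $\tau_u,\tau_r$ are unconstrained, and $\psi$ takes values in $\mathbb R$.

\begin{assumption}\label{as:current}
The unknown current $V$ is constant, and $\|V\|\le V_{\max}$ for a known $V_{\max}>0$.
\end{assumption}

\begin{assumption}\label{as:Y}
The desired surge speeds lie in $I=[u_{\min},u_{\max}]$, where $0<u_{\min}\le u_{\max}$, and $Y<0$ on $I$.
\end{assumption}

A desired speed $u_{rd}:[0,\infty)\to I$ is called \emph{admissible} if it is $C^2$ and $\dot u_{rd}$, $\ddot u_{rd}$ are bounded. Nothing is assumed about the sign of $Y$ outside $I$.

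\section{Problem definition}\label{sec:problem}

The path $P:[0,\infty)\to\mathbb R^2$ is parametrised by arc length $\theta$. It may intersect itself, and a closed path is represented by a periodic $P$. Let $\gamma(\theta)\in\mathbb R$ be a continuous tangent angle, and put
\[
T=[\cos\gamma,\sin\gamma]^T,\qquad N=[-\sin\gamma,\cos\gamma]^T,\qquad \kappa=\gamma',\qquad\kappa_{\max}=\sup_{\theta\ge0}|\kappa(\theta)|.
\]

\begin{assumption}\label{as:path}
The curvature $\kappa$ is $C^2$, and $\kappa$ and $\kappa'$ are bounded.
\end{assumption}

Since the path variable may become negative during a transient, we extend $P$ to $\mathbb R$ so that $\kappa$ is $C^2$ and vanishes for $\theta\le-1$. A closed path may instead be extended periodically. For $q\in\mathbb R^2$ we write $q_T=T(\theta)^Tq$ and $q_N=N(\theta)^Tq$. The path-following errors are
\[
x_{b/p}=(p-P(\theta))_T,\qquad y_{b/p}=(p-P(\theta))_N .
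\]

A controller, possibly dynamic, \emph{solves the path-following problem} for $u_{rd}$ if it does not use $V$ and meets the following objectives for every current allowed by Assumption~\ref{as:current}.
\begin{itemize}
\item[(O1)] \emph{Attractivity.} Every solution exists for all future time and has $v_r,r,\tau_u,\tau_r$ bounded. Moreover, $u_r-u_{rd}\to0$, and $p-P(\theta)\to0$ for some continuous function $\theta(t)\to\infty$.
\item[(O2)] \emph{Invariance.} For all $t_0\ge0$, $\theta_0\ge0$ and $v_0\in\mathbb R$ there is a solution with $v_r(t_0)=v_0$, $u_r\equiv u_{rd}$ and $p\equiv P(\theta)$, where $\theta$ is $C^1$, $\theta(t_0)=\theta_0$ and $\dot\theta>0$.
\end{itemize}
Objective (O2) says that zero error is an equilibrium whatever the sway velocity is. This is the setting of the stability statements in \cite{local,global}, where $v_r$ is not an error variable.

\subsection{Solvability conditions}

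Define the \emph{net curvature} of the path by
\begin{equation}\label{eq:kbar}
\bar\kappa\triangleq\inf\Big\{k\ge0:\ \sup_{s_1,s_2\ge0}\big(|\gamma(s_2)-\gamma(s_1)|-k|s_2-s_1|\big)<\infty\Big\}.
\end{equation}
Clearly $\bar\kappa\le\kappa_{\max}$. The value of $\bar\kappa$ does not change if a bounded initial piece of the path is discarded, or if $s_1,s_2$ range over the extended path. If $\gamma$ is bounded, then $\bar\kappa=0$. For a closed path of length $L_P$ and turning number $j$, the function $\gamma(s)-2\pi js/L_P$ is periodic, and hence
\begin{equation}\label{eq:closed}
\bar\kappa=2\pi|j|/L_P .
\end{equation}
We also define $m(u,n)\triangleq\frac12\big(u+\sqrt{u^2-n^2}\big)$ for $|n|<u$.

\begin{condition}\label{c:turn}
For all $u\in I$, $\ |X(u)|\bar\kappa+Y(u)<0$.
\end{condition}

\begin{condition}\label{c:current}
For all $u\in I$, $\ V_{\max}<u$ and $X(u)+m(u,V_{\max})>0$.
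\end{condition}

The function $|X|\bar\kappa+Y$ is convex, and $X+m(\cdot,V_{\max})$ is concave on $(V_{\max},\infty)$. Both conditions therefore hold on $I$ as soon as they hold at its endpoints.

\section{Controller, Observer, and Guidance}\label{sec:control}

Throughout this section Condition~\ref{c:current} holds and $u_{rd}$ is admissible. By compactness of $I$ we can fix $\varepsilon,\delta>0$ such that
\begin{equation}\label{eq:margin}
n_{\max}\triangleq V_{\max}+2\varepsilon<u_{\min},\qquad X(u)+m(u,n_{\max})\ge2\delta\quad\text{for all }u\in I.
\end{equation}
Fix a smooth function $\sigma:\mathbb R\to[-n_{\max},n_{\max}]$ with $0\le\sigma'\le1$ and $\sigma(s)=s$ for $|s|\le V_{\max}+\varepsilon$. The gains $k_u,k_o,k_p,k_\psi$ below are arbitrary positive numbers.

\subsection{Surge velocity control}

As in \cite{local}, the surge equation is feedback linearised. With $\tilde u\triangleq u_r-u_{rd}$ we take
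\begin{equation}\label{eq:tauu}
\tau_u=-F_u+\dot u_{rd}-k_u\tilde u,\qquad\text{so that}\qquad\dot{\tilde u}=-k_u\tilde u .
\end{equation}

\subsection{Ocean current estimator}

Derivatives of a heading reference that depends on $p$ contain the unknown current, as pointed out in \cite{local}. We therefore steer an estimate $\hat p$ instead, in the spirit of observer backstepping \cite{kkk}. We use a higher-order variant of the kinematic observer of \cite{aguiar}, in which $p$ does not enter the first two derivatives of $\hat p$:
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat p}&=w+\hat V, &\qquad \dot{\hat A}&=4k_o^3(p-\hat p)+6k_o^2(\bar V-\hat V)-4k_o\hat A,\\
\dot{\hat V}&=\hat A, & \dot{\bar V}&=\tfrac16k_o^2(p-\hat p).
\end{aligned}
\end{equation}
Its initial state is arbitrary. The error $\xi=(\xi_1,\dots,\xi_4)\triangleq(p-\hat p,\,V-\hat V,\,\hat A,\,V-\bar V)$ obeys
\begin{equation}\label{eq:xi}
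\dot\xi_1=\xi_2,\qquad\dot\xi_2=-\xi_3,\qquad
\dot\xi_3=4k_o^3\xi_1+6k_o^2(\xi_2-\xi_4)-4k_o\xi_3,\qquad
\dot\xi_4=-\tfrac16k_o^2\xi_1 .
\end{equation}
In each Cartesian component this linear system has the characteristic polynomial $(s+k_o)^4$.

\subsection{Guidance}

Let $\hat e=[\hat x,\hat y]^T$, where $\hat x=(\hat p-P(\theta))_T$ and $\hat y=(\hat p-P(\theta))_N$. Following \cite{lapierre,global}, we make $\theta$ a state of the controller. Its update law and the commanded normal velocity $n$ are
\begin{equation}\label{eq:theta}
\dot\theta=w_T+\sigma(\hat V_T+k_p\hat x),\qquad n\triangleq-\sigma(\hat V_N+k_p\hat y).
\end{equation}
Since $T'=\kappa N$ and $N'=-\kappa T$, we obtain, with $G\triangleq w_N-n$,
\begin{equation}\label{eq:ehat}
\begin{aligned}
\dot{\hat x}&=\hat V_T-\sigma(\hat V_T+k_p\hat x)+\kappa\dot\theta\hat y,\\
\dot{\hat y}&=\hat V_N-\sigma(\hat V_N+k_p\hat y)-\kappa\dot\theta\hat x+G .
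\end{aligned}
\end{equation}
The heading is used to drive $G$ to zero. For $|n|<u$ and $v\in\mathbb R$ let
\[
\alpha(u,v,n)\triangleq\arcsin\frac{n}{\sqrt{u^2+v^2}}-\arctan\frac vu ,
\]
and denote the partial derivatives of this smooth function by $\alpha_u,\alpha_v,\alpha_n$. The guidance law is
\begin{equation}\label{eq:psid}
\psi_d=\gamma(\theta)+\alpha(u_*,v_r,n),\qquad u_*\triangleq u_{rd}+\frac{a_x^2\tilde u^2}{4\delta}.
\end{equation}
It is defined everywhere, because $|n|\le n_{\max}<u_{\min}\le u_*$. At zero error it coincides with the side-slip and current compensation of \cite{moe,local}. The term added to $u_{rd}$ prevents a singularity during the surge transient.

Let $\tilde\psi\triangleq\psi-\psi_d$. Differentiating and using \eqref{eq:sway} gives $\dot{\tilde\psi}=C_r\tilde r$, where $\tilde r\triangleq r-r_d$ and
\begin{equation}\label{eq:rd}
C_r\triangleq1-X(u_r)\alpha_v,\qquad
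r_d\triangleq\frac{\kappa\dot\theta+\alpha_u\dot u_*+\alpha_vY(u_r)v_r+\alpha_n\dot n}{C_r}.
\end{equation}
The partial derivatives are evaluated at $(u_*,v_r,n)$, and
\[
\dot u_*=\dot u_{rd}-\frac{k_ua_x^2\tilde u^2}{2\delta},\qquad
\dot n=-\sigma'(\hat V_N+k_p\hat y)\big(\hat A_N-\kappa\dot\theta\hat V_T+k_p\dot{\hat y}\big).
\]
The next lemma justifies the division by $C_r$.

\begin{lemma}[Nonsingularity]\label{lem:Cr}
For $|n|<u$ and $v\in\mathbb R$, the angle $\alpha=\alpha(u,v,n)$ satisfies $|\alpha|<\pi/2$,
\begin{equation}\label{eq:alpha}
u\sin\alpha+v\cos\alpha=n,\qquad u\cos\alpha-v\sin\alpha=\sqrt{u^2+v^2-n^2},
\end{equation}
and $0<-\alpha_v\le1/m(u,n)$. Consequently, at every state of the closed loop,
\begin{equation}\label{eq:Crb}
\min\{1,\delta/u_*\}\le C_r\le1+2|X(u_r)|/u_{\min}.
\end{equation}
\end{lemma}

\begin{proof}
Put $U=\sqrt{u^2+v^2}$ and $\beta=\arctan(v/u)$. Then $|\arcsin(n/U)|<\arcsin(u/U)=\pi/2-|\beta|$, so $|\alpha|<\pi/2$. The left-hand sides in \eqref{eq:alpha} equal $U\sin(\alpha+\beta)$ and $U\cos(\alpha+\beta)$, which proves both identities. Let $W=\sqrt{U^2-n^2}$ and $s=\sin\alpha$. By \eqref{eq:alpha}, $W\cos\alpha=u-ns$. Differentiating the first identity in $v$ gives $W\alpha_v+\cos\alpha=0$, and hence
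\begin{equation}\label{eq:alphav}
-\alpha_v=\frac{1-s^2}{u-ns}>0 .
\end{equation}
The number $m=m(u,n)$ satisfies $4m(u-m)=n^2$. Therefore, for all real $s$,
\begin{equation}\label{eq:square}
u-ns-m(1-s^2)=m\Big(s-\frac n{2m}\Big)^2\ge0,
\end{equation}
and $-\alpha_v\le1/m$ follows.

Now let $m=m(u_*,n)$, so that $u_{\min}/2\le m\le u_*$. This gives the upper bound in \eqref{eq:Crb}. The function $m(u,n)$ decreases in $|n|$ and has $\partial m/\partial u\ge1$. Thus \eqref{eq:margin} yields
\[
X(u_r)+m\ge X(u_{rd})+m(u_{rd},n_{\max})+a_x\tilde u+\frac{a_x^2\tilde u^2}{4\delta}\ge2\delta-\delta=\delta .
\]
If $X(u_r)\ge0$, then $C_r\ge1$. Otherwise $C_r\ge(m+X(u_r))/m\ge\delta/u_*$.
\end{proof}

Both $C_r$ and $r_d$ are smooth functions of
\[
\zeta\triangleq\big(\hat x,\hat y,\psi-\gamma(\theta),u_r,v_r,\hat V_T,\hat V_N,\hat A_T,\hat A_N,\kappa(\theta),u_{rd},\dot u_{rd}\big).
\]
In turn, $\dot\zeta$ is a smooth function of $\zeta$, $r$, $\kappa'(\theta)$, $\ddot u_{rd}$, $T^T\dot{\hat A}$ and $N^T\dot{\hat A}$. It contains neither $V$ nor $\tau_r$. Hence $\dot C_r$ and $\dot r_d$, computed by the chain rule, are available for feedback. We choose
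\begin{equation}\label{eq:taur}
\tau_r=-F_r+\dot r_d-\Big(\frac{\dot C_r}{C_r}+2k_\psi\Big)\tilde r-\frac{k_\psi^2}{C_r}\tilde\psi ,
\end{equation}
which gives exactly
\begin{equation}\label{eq:psit}
\ddot{\tilde\psi}+2k_\psi\dot{\tilde\psi}+k_\psi^2\tilde\psi=0 .
\end{equation}

\begin{remark}
At zero error, $C_r$ is the coefficient that is assumed not to vanish in \cite[Condition~2]{local}. By \eqref{eq:alphav} and \eqref{eq:square}, $-\alpha_v$ takes every value in $(0,1/m(u,V_{\max})]$ as $v$ ranges over $\mathbb R$ and $n$ over $[-V_{\max},V_{\max}]$. Our Condition~\ref{c:current} is thus the closed form of that assumption on the path, for all sway velocities and currents. Lemma~\ref{lem:Cr} shows that nothing more is needed away from the path.
\end{remark}

\section{Closed-Loop Analysis}\label{sec:analysis}

The closed loop consists of \eqref{eq:model}, \eqref{eq:tauu}, \eqref{eq:obs}, \eqref{eq:theta} and \eqref{eq:taur}. Its vector field is continuous in time and $C^1$ in the state, so maximal solutions exist and are unique. Define
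\[
E_1\triangleq(x_{b/p},y_{b/p}),\qquad E_2\triangleq(\tilde\psi,\tilde r,\tilde u,\xi),\qquad E\triangleq(E_1,E_2).
\]
The reference $\psi_d$ depends on neither $\psi$ nor $r$, and $r_d$ does not depend on $r$. Hence, for fixed $t$ and $V$, the variables $(E,\theta,v_r)$ are global coordinates for the closed loop. Note also that
\begin{equation}\label{eq:E1}
\|E_1-\hat e\|=\|\xi_1\| .
\end{equation}

The decay of $E_2$ will follow from the linear equations above. The rest of the analysis has three parts.
\begin{enumerate}
\item We bound the sway velocity without using convergence to the path.
\item We estimate the path-following errors.
\item We show that no controller can dispense with either condition.
\end{enumerate}
The four lemmas below are stated under Assumptions~\ref{as:Y} and~\ref{as:path}. We indicate the idea of each here and give the complete proofs in the Appendix.

\begin{lemma}[Bounded sway]\label{lem:sway}
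Let Condition~\ref{c:turn} hold and let $u_{rd}$ be admissible. For every $M>0$ there is $\bar v<\infty$ with the following property. Suppose that a solution of \eqref{eq:model}, with any inputs and any current, and a $C^1$ function $\theta$ satisfy on $[t_0,t_1)$
\[
\max\big\{|v_r(t_0)|,\,|u_r|,\,|\dot u_r|,\,|\psi-\gamma(\theta)|\big\}\le M,\qquad
\int_{t_0}^{t_1}|\tilde u|\,dt\le M,\qquad|\dot\theta|\le|v_r|+M .
\]
Then $|v_r|\le\bar v$ on $[t_0,t_1)$.
\end{lemma}

At constant surge speed, $v_r-X\psi$ is the usual normal-form coordinate whose derivative does not contain $r$. We use $v_r-X(u_r)(\psi-\bar\gamma(\theta))$ instead, where $\bar\gamma$ is a moving average of $\gamma$. This variable stays within a bounded distance of $v_r$, and its derivative contains $\bar\gamma'$ in place of $\kappa$. No estimate of $r_d$ is needed, which is why no restriction on the gains arises.

\begin{lemma}[Path-following errors]\label{lem:err}
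Let $0<\eta\le\varepsilon$, $0<\lambda<k_p$ and $D\ge0$. Suppose that \eqref{eq:ehat} holds on $[t_0,t_1)$, and that a function $c(t)\in\mathbb R^2$ satisfies there
\[
\|c\|\le V_{\max}+\varepsilon-\eta,\qquad\|\hat V-c\|+|G|\le De^{-\lambda(t-t_0)} .
\]
Then, with $\varrho_0=\|\hat e(t_0)\|$,
\[
\|\hat e(t)\|\le\exp\Big(\frac{k_p(\varrho_0+D/\lambda)}{\eta}\Big)\Big(\varrho_0+\frac D{k_p-\lambda}\Big)e^{-\lambda(t-t_0)},\qquad t\in[t_0,t_1).
\]
\end{lemma}

The saturation can slow the decay only for a bounded total time. It therefore affects the overshoot but not the rate.

\begin{lemma}[Necessity of Condition~\ref{c:turn}]\label{lem:nec1}
Let $V=0$ and $u\in I$. Suppose that a solution of \eqref{eq:model} on $[t_0,\infty)$ has $v_r,r,\tau_u$ bounded, $u_r\to u$, and $p-P(\theta)\to0$ for a continuous $\theta(t)\to\infty$. Then $v_\infty\triangleq\limsup_{t\to\infty}|v_r(t)|$ satisfies
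\begin{equation}\label{eq:lower}
|X(u)|\bar\kappa\le|Y(u)|\frac{v_\infty}{\sqrt{u^2+v_\infty^2}}<|Y(u)| .
\end{equation}
\end{lemma}

In the long run the damping must remove the sway produced by the net turning, and it removes less than $|Y(u)|$ per unit of distance travelled.

\begin{lemma}[Necessity of Condition~\ref{c:current}]\label{lem:nec2}
Let $u_{rd}\equiv u\in I$. If some controller meets (O2) for every current allowed by Assumption~\ref{as:current}, then $V_{\max}<u$ and $X(u)+m(u,V_{\max})>0$.
\end{lemma}

If the last inequality fails, there are two mirror-image situations in which the yaw rate has no effect on the normal acceleration. To stay on the path, they would need nonzero curvatures of opposite signs at the same point.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:current}--\ref{as:path}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The path-following problem (O1)--(O2) is solvable for every admissible $u_{rd}$.
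\item[(ii)] It is solvable for $u_{rd}\equiv u_{\min}$ and for $u_{rd}\equiv u_{\max}$.
\item[(iii)] Conditions~\ref{c:turn} and~\ref{c:current} hold.
\end{enumerate}
If they hold and $u_{rd}$ is admissible, the controller of Section~\ref{sec:control} solves the problem for all positive gains. Moreover, let $0<\lambda<\min\{k_u,k_o,k_p,k_\psi\}$. For every $\rho>0$ there is $K_\rho$, independent of $t_0$, $\theta(t_0)$ and $V$, such that every solution with $\|E(t_0)\|+|v_r(t_0)|\le\rho$ satisfies
\begin{equation}\label{eq:main}
\|E(t)\|\le K_\rho\|E(t_0)\|e^{-\lambda(t-t_0)},\qquad|v_r|+|r|+|\tau_u|+|\tau_r|\le K_\rho
\end{equation}
for all $t\ge t_0$, and $\liminf_{t\to\infty}\dot\theta\ge u_{\min}-V_{\max}$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). If (ii) holds, Lemmas~\ref{lem:nec1} and~\ref{lem:nec2} give both conditions at the endpoints of $I$, and hence on $I$. It remains to assume (iii) and to prove the claims about the controller.

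Consider a maximal solution on $[t_0,t_1)$ with $\|E(t_0)\|+|v_r(t_0)|\le\rho$. We write $K$ for constants that may depend on $\rho$, $\lambda$, the model, the path, $u_{rd}$ and the design parameters, but on nothing else.

By \eqref{eq:tauu}, $|\tilde u|\le\rho$. Thus $|u_r|$, $|\dot u_r|$ and $u_*$ are at most $K$, and \eqref{eq:Crb} gives $1/K\le C_r\le K$. The linear equations \eqref{eq:tauu}, \eqref{eq:xi} and \eqref{eq:psit}, together with $\tilde r=\dot{\tilde\psi}/C_r$, then yield
\begin{equation}\label{eq:E2}
\|E_2(t)\|\le K\|E_2(t_0)\|e^{-\lambda(t-t_0)} .
\end{equation}
From Lemma~\ref{lem:Cr}, \eqref{eq:tauu} and \eqref{eq:theta} we have
\[
|\psi-\gamma(\theta)|\le\frac\pi2+|\tilde\psi|\le K,\qquad
\int_{t_0}^{t_1}|\tilde u|\,dt\le\frac\rho{k_u},\qquad
|\dot\theta|\le|v_r|+|u_r|+n_{\max}.
\]
Lemma~\ref{lem:sway} therefore applies and gives $|v_r|\le K$.

Next, $w_N=u_r\sin(\alpha+\tilde\psi)+v_r\cos(\alpha+\tilde\psi)$, whereas $n=u_*\sin\alpha+v_r\cos\alpha$ by \eqref{eq:alpha}. Hence
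\begin{equation}\label{eq:G}
|G|\le|u_r-u_*|+(u_*+|v_r|)|\tilde\psi|\le K\big(|\tilde u|+|\tilde\psi|\big).
\end{equation}
We apply Lemma~\ref{lem:err} with $c=V$, $\eta=\varepsilon$ and $D=K\|E_2(t_0)\|$. With \eqref{eq:E1} and \eqref{eq:E2}, this proves the first inequality of \eqref{eq:main} on $[t_0,t_1)$.

It follows that $\|\zeta\|\le K$, so $r_d$ and $r=r_d+\tilde r$ are bounded by $K$. The same is then true of $\dot\zeta$, $\dot C_r$, $\dot r_d$, $\tau_u$ and $\tau_r$. Since $E$, $v_r$ and $\dot\theta$ are bounded, the state stays in a compact set on bounded time intervals. Thus $t_1=\infty$, and \eqref{eq:main} is proved.

Finally, $E\to0$ and $v_r$ is bounded, so \eqref{eq:theta} and \eqref{eq:alpha} give $\dot\theta-S\to0$, where
\begin{equation}\label{eq:S}
S\triangleq\sqrt{u_{rd}^2+v_r^2-V_N^2}+V_T\ge\sqrt{u_{\min}^2-V_{\max}^2+V_T^2}-|V_T|\ge u_{\min}-V_{\max}>0 .
\end{equation}
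The second inequality holds because the middle expression decreases in $|V_T|$ and $|V_T|\le V_{\max}$. Hence $\theta\to\infty$, and (O1) holds. For (O2), start from $(E,\theta,v_r)=(0,\theta_0,v_0)$. Then $E\equiv0$ by \eqref{eq:main}, and $\dot\theta=S>0$.
\end{proof}

\begin{remark}
Estimate \eqref{eq:main} is global $\mathcal K$-exponential stability of $E=0$ (cf.\ \cite{sordalen}), uniformly for bounded initial sway. The rate is the same for all initial states, but the overshoot constant depends on $\rho$. Taking $u_{\min}=u_{\max}$ gives the criterion \eqref{eq:new}.
\end{remark}

\begin{remark}
Condition~\ref{c:turn} is necessary for (O1) alone. The proof that Condition~\ref{c:current} is necessary uses (O2), and we do not claim that attractivity alone is impossible without it.
\end{remark}

Since the current does not enter the sway bound, the same controller also tolerates a varying current.

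\begin{proposition}\label{prop:tv}
Let Assumptions~\ref{as:Y}--\ref{as:path} and Conditions~\ref{c:turn}--\ref{c:current} hold, and let $u_{rd}$ be admissible. In \eqref{eq:kin}, replace $V$ by a $C^1$ function with $\|V(t)\|\le V_{\max}$ and bounded derivative, leaving the other equations unchanged. Let $\nu=\limsup_{t\to\infty}\|\dot V\|$ and $k_o>6\nu/\varepsilon$. Then every closed-loop solution exists for all future time, $v_r,r,\tau_u,\tau_r$ are bounded, $\theta\to\infty$, and
\[
\limsup_{t\to\infty}\|p-P(\theta)\|\le6\nu/k_o^2 .
\]
\end{proposition}

\begin{proof}
The term $\dot V$ is added to the equations for $\xi_2$ and $\xi_4$ in \eqref{eq:xi}, so $\xi$ is bounded. The transfer function from $\dot V$ to $\xi_1$ is $(s^2+4k_os+6k_o^2)/(s+k_o)^4$. Its impulse response is $g(t)=(t+k_ot^2+\frac12k_o^2t^3)e^{-k_ot}$, and the impulse response from $\dot V$ to $\xi_2$ is $\dot g(t)=(1+k_ot+\frac12k_o^2t^2-\frac12k_o^3t^3)e^{-k_ot}$. Termwise integration gives $\int_0^\infty|g|=6/k_o^2$ and $\int_0^\infty|\dot g|\le6/k_o$. Hence $\limsup\|\xi_1\|\le6\nu/k_o^2$, and for some $\eta\in(0,\varepsilon]$ we eventually have $\|\hat V\|\le V_{\max}+\varepsilon-\eta$.

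Equations \eqref{eq:tauu}, \eqref{eq:ehat} and \eqref{eq:psit} are unchanged. As before, $v_r$ and $\dot\theta$ are bounded and \eqref{eq:G} holds. Thus $\hat e$ grows at most linearly, which excludes finite escape. Lemma~\ref{lem:err}, applied from a large time with $c=\hat V$, gives $\hat e\to0$. The error bound follows from \eqref{eq:E1}. The other claims follow as in Theorem~\ref{thm:main}, with $\hat V$ and $V_{\max}+\varepsilon$ in place of $V$ and $V_{\max}$ in \eqref{eq:S}.
\end{proof}

\section{Case Study}\label{sec:case}

The following examples are analytical. In all of them the desired speed is a constant $u$, and we write $X=X(u)\ne0$ and $Y=Y(u)$.

\emph{Closed paths and survey patterns.} By \eqref{eq:closed}, a simple closed path satisfies Condition~\ref{c:turn} exactly when
\[
L_P>2\pi|X|/|Y|,
\]
whatever its shape. A figure of eight has $\bar\kappa=0$, and so has a survey pattern with alternating U-turns. For the vessel in the case study of \cite{local}, with $u=5$~m/s, the reported value of $Y_{\min}/X_{\max}$ is about $0.1333~\mathrm m^{-1}$. Inequality \eqref{eq:old} then excludes every path with a single bend of radius below $7.5$~m. Condition~\ref{c:turn} admits every smooth simple closed path of length at least $48$~m.

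\emph{Strong currents.} For diagonal mass and damping matrices, $X=-qu$ with $q=m_{11}/m_{22}$, and $Y=-d_{22}/m_{22}$. Condition~\ref{c:turn} becomes $m_{11}u\bar\kappa<d_{22}$. Condition~\ref{c:current} becomes
\[
V_{\max}<u\quad\text{if }q\le\tfrac12,\qquad V_{\max}<2\sqrt{q(1-q)}\,u\quad\text{if }\tfrac12<q<1,
\]
and it fails if $q\ge1$. For $q=0.6$ the exact limit on the current is about $0.98u$, whereas \cite{local,global} assume $V_{\max}<0.5u$.

\emph{Large curvature with small sway.} Let $V=0$ and $u+X>0$. Take $\beta(\theta)=\beta_0\sin(\omega\theta)$ with $0<\beta_0<\pi/2$ and $\omega>0$, and define a path by
\[
X\kappa=\Big(X+\frac u{\cos^2\beta}\Big)\beta'-Y\sin\beta .
\]
Substitution shows that
\[
p=P(\theta),\qquad\dot\theta=u/\cos\beta,\qquad\psi=\gamma-\beta,\qquad u_r=u,\qquad v_r=u\tan\beta
\]
solves \eqref{eq:model} with bounded inputs. Here $|v_r|\le u\tan\beta_0$ for every $\omega$, while $\kappa_{\max}\ge|\kappa(0)|=(u+X)\beta_0\omega/|X|$ is arbitrarily large. Moreover, $\gamma$ is periodic, so $\bar\kappa=0$, and by Lemma~\ref{lem:sway} every motion along this path with $u_r\equiv u$ has bounded sway. The ``only if'' part of \cite[Lemma~3]{local} therefore fails for paths of varying curvature. For circles $\bar\kappa=\kappa_{\max}$, and Theorem~\ref{thm:main} confirms the threshold $|Y|/|X|$.

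\section{Conclusion}\label{sec:conclusion}

For the model \eqref{eq:model} with damped sway and an unknown constant current, we have characterised when a path can be made invariant and globally attractive for all admissible surge speeds in a given interval. The path enters only through its net curvature, and the current only through an algebraic condition. Whenever the problem is solvable, one explicit controller solves it with any prescribed exponential rate. The inputs are bounded, but their bounds depend on the curvature, its derivative, the gains and the initial state. Prescribed actuator limits and uncertain model parameters are not treated here.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:sway}}

By Condition~\ref{c:turn} and compactness of $I$, there are $\kappa_0>\bar\kappa$ and $\mu>0$ with $Y+\kappa_0|X|\le-\mu$ on $I$. With $c_1=|a_y|+\kappa_0|a_x|$, it follows that
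\begin{equation}\label{eq:mu}
Y(u_r)+\kappa_0|X(u_r)|\le-\mu+c_1|\tilde u| .
\end{equation}
Choose $k\in(\bar\kappa,\kappa_0)$. By \eqref{eq:kbar} there is $c_0>0$ with $|\gamma(s_2)-\gamma(s_1)|\le c_0+k|s_2-s_1|$ for all real $s_1,s_2$. Put
\[
L=\frac{c_0}{\kappa_0-k},\qquad\bar\gamma(s)=\frac1L\int_s^{s+L}\gamma(s')\,ds' .
\]
Since $c_0+kL=\kappa_0L$, we have
\[
|\bar\gamma'(s)|=\frac{|\gamma(s+L)-\gamma(s)|}L\le\kappa_0,\qquad|\bar\gamma(s)-\gamma(s)|\le\kappa_0L .
\]
Define $B=\psi-\bar\gamma(\theta)$ and $z=v_r-X(u_r)B$. Then $|B|\le M+\kappa_0L$, and therefore $|z-v_r|\le c_2$. Here and below the constants do not depend on the solution, on $t_0$ or on $t_1$.

In the derivative of $z$ the terms $X(u_r)r$ cancel, leaving
\[
\dot z=Y(u_r)v_r+X(u_r)\bar\gamma'(\theta)\dot\theta-a_x\dot u_rB .
\]
Using $|\dot\theta|\le|z|+c_2+M$, we find
\[
|\dot z-Y(u_r)z|\le|Y(u_r)|c_2+\kappa_0|X(u_r)|\big(|z|+c_2+M\big)+|a_x|M|B|\le\kappa_0|X(u_r)||z|+c_3 .
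\]
Together with \eqref{eq:mu}, this gives
\[
\frac d{dt}|z|\le(-\mu+c_1|\tilde u|)|z|+c_3
\]
almost everywhere. Since $\int|\tilde u|\,dt\le M$, integration yields
\[
|z(t)|\le e^{c_1M}\big(|z(t_0)|+c_3/\mu\big).
\]
The lemma holds with $\bar v=c_2+e^{c_1M}(M+c_2+c_3/\mu)$. \qed

\subsection*{Proof of Lemma~\ref{lem:err}}

Let $|b|\le V_{\max}+\varepsilon-\eta$. The function $\sigma$ is nondecreasing and is the identity on $[b-\eta,b+\eta]$. Hence
\[
s\big(\sigma(b+k_ps)-b\big)\ge|s|\min\{k_p|s|,\eta\}\qquad\text{for all }s\in\mathbb R .
\]
Because $0\le\sigma'\le1$, the map $b\mapsto b-\sigma(b+k_ps)$ is $1$-Lipschitz on $\mathbb R$. Replacing $\hat V$ by $c$ in the first two terms of each equation of \eqref{eq:ehat} therefore changes the right-hand side by a vector of norm at most $\|\hat V-c\|$.

Let $\varrho=\|\hat e\|$ and $d(t)=De^{-\lambda(t-t_0)}$. The terms containing $\kappa\dot\theta$ cancel in $\hat e^T\dot{\hat e}$. Where $\varrho>0$ we thus have
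\[
\varrho\dot\varrho\le-|\hat x|\min\{k_p|\hat x|,\eta\}-|\hat y|\min\{k_p|\hat y|,\eta\}+\varrho d\le-\varrho^2\min\{k_p,\eta/\varrho\}+\varrho d .
\]
The function $\varrho$ is locally Lipschitz, and its derivative vanishes almost everywhere on its zero set. Consequently,
\begin{equation}\label{eq:varrho}
\dot\varrho\le-\min\{k_p\varrho,\eta\}+d\qquad\text{almost everywhere.}
\end{equation}
Let $J=\{t\in[t_0,t_1):k_p\varrho(t)>\eta\}$. Integrating \eqref{eq:varrho} and using $\varrho\ge0$ shows that the measure of $J$ satisfies $\eta|J|\le\varrho_0+D/\lambda$. Inequality \eqref{eq:varrho} also implies $\dot\varrho\le-k_p(1-\mathbf 1_J)\varrho+d$. Therefore
\[
\varrho(t)\le e^{k_p|J|}\Big(\varrho_0e^{-k_p(t-t_0)}+\int_{t_0}^te^{-k_p(t-s)}d(s)\,ds\Big)\le e^{k_p|J|}\Big(\varrho_0+\frac D{k_p-\lambda}\Big)e^{-\lambda(t-t_0)},
\]
and the bound on $|J|$ completes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:nec1}}

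All statements below refer to sufficiently large times. We first replace $\theta$ by a local projection onto the path. Choose $\ell>0$ with $4\ell\kappa_{\max}\le1$, and let $f(t,s)=T(s)^T(p(t)-P(s))$. We may assume $\theta\ge\ell$ and $\|p-P(\theta)\|<\ell/2$. For $|s-\theta(t)|\le\ell$ we then have $\|p-P(s)\|\le2\ell$, so
\[
\frac{\partial f}{\partial s}=-1+\kappa(s)N(s)^T(p-P(s))\le-\frac12 .
\]
Since $|f(t,\theta)|\le\|p-P(\theta)\|$, there is exactly one zero $s(t)$ in this interval, and $|s-\theta|\le2\|p-P(\theta)\|<\ell$. By continuity of $\theta$ and uniqueness, $s(t)$ agrees locally with the branch given by the implicit function theorem. It is therefore $C^1$. Moreover, $s\to\infty$, and $p=P(s)+yN(s)$ with $y\to0$.

Let $U=\sqrt{u_r^2+v_r^2}$ and $\phi=\psi+\arctan(v_r/u_r)-\gamma(s)$. As $V=0$,
\[
(1-\kappa(s)y)\,\dot s=U\cos\phi,\qquad\dot y=N(s)^T\dot p=U\sin\phi .
\]
The hypotheses and \eqref{eq:model} imply that $\dot p$, $\ddot p$ and $\dot s$ are bounded, so $\dot y$ is Lipschitz. By Barbalat's lemma \cite[Lemma~8.2]{khalil}, a convergent function with a uniformly continuous derivative has derivative tending to zero. Hence $\dot y\to0$. Since $\liminf U\ge u>0$ and $\phi$ is continuous, $\phi$ converges to an integer multiple of $\pi$. An odd multiple would make $\dot s$ eventually negative, which contradicts $s\to\infty$. We conclude that $\dot s/U\to1$ and that $\psi-\gamma(s)$ is bounded.

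Since $r$ and $v_r$ are bounded and $u_r\to u$, equation \eqref{eq:sway} gives
\[
\frac d{dt}\big(v_r-X(u)\psi\big)=Y(u)v_r+o(1).
\]
Fix $k>|Y(u)|v_\infty/\sqrt{u^2+v_\infty^2}$. We have $\limsup|v_r|/U=v_\infty/\sqrt{u^2+v_\infty^2}$, so the right-hand side is eventually at most $k\dot s$ in absolute value. Integrating, and using the boundedness of $v_r$ and $\psi-\gamma(s)$, we find a constant $c$ such that
\[
|X(u)|\,|\gamma(s_2)-\gamma(s_1)|\le c+k|s_2-s_1|
\]
for all sufficiently large $s_1,s_2$. By \eqref{eq:kbar}, $|X(u)|\bar\kappa\le k$. Taking the infimum over $k$ proves \eqref{eq:lower}. \qed

\subsection*{Proof of Lemma~\ref{lem:nec2}}

Write $X=X(u)$ and $Y=Y(u)$, and fix $t_0$ and $\theta_0$. Along a solution as in (O2), put $\varphi=\psi-\gamma(\theta)$. From $\dot p=\dot\theta\,T$ we get
\begin{equation}\label{eq:on}
\dot\theta=u\cos\varphi-v_r\sin\varphi+V_T>0,\qquad u\sin\varphi+v_r\cos\varphi+V_N=0 .
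\end{equation}
If $V_{\max}\ge u$, the choice $V=-uT(\theta_0)$, $v_0=0$ contradicts the first relation at $t_0$. Hence $V_{\max}<u$.

Differentiating $N(\theta)^T\dot p=0$ gives $N^T\ddot p=\kappa\dot\theta^2$. Since $u_r\equiv u$, we have $\ddot p=R(\psi)[-v_rr,\ (u+X)r+Yv_r]^T$. Thus
\begin{equation}\label{eq:acc}
\big((u+X)\cos\varphi-v_r\sin\varphi\big)r+Yv_r\cos\varphi=\kappa(\theta)\dot\theta^2 .
\end{equation}
All terms are continuous, so this identity holds at $t_0$ as well.

Let $n=V_{\max}$ and $m=m(u,n)$, and suppose that $X+m\le0$. Consider $H(s)=u-ns+X(1-s^2)$ and $s_*=n/(2m)$. Since $2m>u>n>0$, we have $0<s_*<n/u<1$. Now $H(-1)=u+n>0$, while \eqref{eq:square} gives $H(s_*)=(X+m)(1-s_*^2)\le0$. So $H$ has a zero $s_0\in(-1,s_*]$. Set
\[
\varphi_0=\arcsin s_0,\qquad v_0=\frac{n-us_0}{\cos\varphi_0}>0 .
\]
Then $u\sin\varphi_0+v_0\cos\varphi_0=n$. Moreover, $u-ns_0>0$ and $H(s_0)=0$ give
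\[
0<W\triangleq u\cos\varphi_0-v_0\sin\varphi_0=\frac{u-ns_0}{\cos\varphi_0}=-X\cos\varphi_0 .
\]

For each choice of sign, apply (O2) with the current $V=\mp nN(\theta_0)$ and the initial sway $\pm v_0$. At $t_0$, the relations \eqref{eq:on} say that $w_N=\pm n$ and $w_T>0$. As $\|w\|^2=u^2+v_0^2$, they determine $w$, and hence they determine $\varphi$ modulo $2\pi$. The angle $\pm\varphi_0$ satisfies both relations. Therefore $\varphi(t_0)=\pm\varphi_0$ modulo $2\pi$, and $\dot\theta(t_0)=W$.

The coefficient of $r$ in \eqref{eq:acc} at $t_0$ is then $W+X\cos\varphi_0=0$, and we are left with
\[
\pm Yv_0\cos\varphi_0=\kappa(\theta_0)W^2 .
\]
This cannot hold for both signs, because $Yv_0\cos\varphi_0\ne0$. Hence $X+m>0$. \qed

\end{document}
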